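\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[1]{\langle #1\rangle}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{condition}{\textbf{Condition}}

\begin{document}
\title{The Exact Speedup of Nesterov's Momentum in Non-Convex Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nesterov's momentum is usually run with a constant stepsize and a constant momentum factor. For non-convex losses, the standard analyses of this recursion only recover the $\epsilon^{-2}$ iterations that gradient descent needs to reach gradient norm $\epsilon$. The known faster methods add restarts, negative-curvature steps, clipping or random parameters. We determine what the unmodified recursion achieves when the gradient and the Hessian are Lipschitz continuous. With the best constant parameters, its worst-case complexity is $\Theta(\epsilon^{-15/8})$, and our upper and lower bounds match in all problem parameters. Plain momentum therefore accelerates non-convex training, but it cannot attain the $\epsilon^{-7/4}$ complexity of adaptive restarts. The exponent $15/8$ cannot be improved by any predetermined schedule of nonnegative stepsizes and momentum factors, nor by averaging or extrapolating the iterates. When $N$ workers upload uncoded gradients over fading channels and $N$ exceeds a threshold independent of $\epsilon$, the same recursion needs $O(\epsilon^{-15/8}+N^{-1}\epsilon^{-7/2})$ frames.
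\end{abstract}

\section*{Nomenclature}
\begin{tabbing}
\textbf{Scalars}\hspace{1.8cm}\= \textbf{Definitions}\\
$N$, $K$, $d$ \> Numbers of workers, frames and model parameters\\
$L$, $\rho$ \> Lipschitz constants of the gradient and of the Hessian\\
$\Delta$, $\epsilon$ \> Bound on the initial gap, and target gradient norm\\
$\kappa$, $T$ \> $L/\sqrt{\rho\epsilon}$ and $\sqrt{\rho}\,\Delta/\epsilon^{3/2}$\\
$\eta$, $\beta$, $\theta$ \> Stepsize, momentum factor, and $1-\beta$\\
$\omega$, $G$ \> Noise factor of the uplink, and bound on the gradient variance\\
\textbf{Vectors}\\
$w_k$, $m_k$, $s_k$ \> Model, momentum, and step $w_{k+1}-w_k$\\
$g_k$, $\hat g_k$, $\zeta_k$ \> Gradient $\nabla f(w_k)$, its received version, and $\hat g_k-g_k$
\end{tabbing}

\section{Introduction}
In analog wireless federated learning (WFL), each model update occupies a frame of radio resources and uses a gradient distorted by fading and noise. Nesterov's momentum \cite{nesterov} is an attractive way to save frames, because it runs at the server and leaves the uplink unchanged. Its benefit is well understood for convex losses, including over fading channels \cite{paul}. This work asks how many frames it saves for non-convex losses.

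\textbf{Related works and motivations.}
Dong \emph{et al.} \cite{dong} combined a one-shot distributed principal component analysis (PCA) with truncated channel inversion \cite{zhu}. They compared gradient descent (PCA-WFL) with constant-parameter Nesterov's momentum (PCA-AWFL), and observed that the latter trains neural networks faster. Their bound on the mean squared gradient norm has the leading term $O((1-\beta)\Delta/(\eta K))$, which suggests a gain of $1-\beta$. However, it requires $\eta=O((1-\beta)^2/L)$, so the gain disappears when each algorithm uses its largest admissible stepsize. A similar restriction appears in \cite{yu}. Some further assumption is unavoidable, since gradient descent is order-optimal when only the gradient is Lipschitz continuous \cite{carmonlb}.

The standard further assumption is a Lipschitz Hessian. Gradient descent still needs order $\epsilon^{-2}$ iterations \cite{cartis}, whereas $\epsilon^{-7/4}$ is attainable, in some cases up to logarithms. The methods that attain it supervise the momentum by negative-curvature steps \cite{guilty,jin}, adaptive restarts \cite{lilin,marumo} or clipped updates \cite{cmo}. With noisy gradients, a term of order $\epsilon^{-7/2}$ appears \cite{fang,cm,patitucci}. Jin \emph{et al.} \cite{jin} asked whether their negative-curvature step is necessary. The two results closest to ours dispense with supervision in other settings. Okamura \emph{et al.} \cite{okamura} obtained the exponent $7/4$ for an average along the heavy-ball differential equation, without discretization. Hermant \emph{et al.} \cite{hermant} obtained it, in a qualified expected sense, for Nesterov's momentum with random parameters. To our knowledge, it was not known whether the discrete recursion with constant parameters improves on the exponent $2$, or whether it reaches $7/4$.

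\textbf{Contributions.}
We answer both questions for the recursion of \cite{dong}.
\begin{itemize}
\item Over error-free links, the average gradient norm of the iterates themselves falls below $\epsilon$ within $O(\epsilon^{-15/8})$ frames (Theorem~\ref{th:free}). Neither a safeguard nor model averaging is used.
\item Over fading channels, the acceleration survives a noise proportional to the gradient. The heterogeneity of the workers adds $O(N^{-1}\epsilon^{-7/2})$ frames (Theorem~\ref{th:fading}).
\item Every predetermined momentum schedule needs $\Omega(\epsilon^{-15/8})$ frames, even if it may output any point in the span of its gradients (Theorem~\ref{th:lower}). For constant parameters, the bounds match in $L$, $\rho$, $\Delta$ and $\epsilon$ (Corollary~\ref{co:exact}).
\end{itemize}

Several ingredients come from earlier work. The trapezoidal and averaging inequalities are used as in \cite{marumo,okamura}. The extra dissipation of Nesterov's recursion is a discrete form of Hessian-driven damping \cite{alvarez,shi}. Lower bounds for predetermined coefficients were studied for convex losses in \cite{arjevani}. The self-sustained motion in our hard instance is akin to the heavy-ball cycles of \cite{goujaud} and to the accelerator modes of kicked systems \cite{chirikov}.

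\textbf{Organization and notations.}
Section II collects preliminaries, and Section III describes the system. Section IV states the results, Section V concludes, and the appendices contain the proofs.

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms and $\odot$ for the entrywise product. The letter $c$ denotes a sufficiently small absolute constant. The letter $C$ denotes absolute constants that may change between occurrences and do not depend on $c$. Constants with subscripts are also absolute.

\section{Preliminaries}
\subsection{Consequences of a Lipschitz Hessian}
Let $\nabla f$ be $L$-Lipschitz and $\nabla^2f$ be $\rho$-Lipschitz. The symmetric matrix $A(u,v)=\int_0^1\nabla^2f(u+x(v-u))\,dx=A(v,u)$ satisfies
\begin{equation}\label{eq:A}
\nabla f(v)-\nabla f(u)=A(u,v)(v-u),\qquad \|A(u,v)-\nabla^2f(u)\|\le\tfrac{\rho}{2}\|v-u\|.
\end{equation}
Expanding the gradient around $w$ by \eqref{eq:A} gives
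\begin{equation}\label{eq:second}
\|\nabla f(w+m)-2\nabla f(w)+\nabla f(w-m)\|\le\rho\|m\|^2.
\end{equation}
Expanding it around a convex combination $\bar u=\sum_i\lambda_iu_i$ gives, for every $w$,
\begin{equation}\label{eq:jensen}
\Big\|\nabla f(\bar u)-\sum_i\lambda_i\nabla f(u_i)\Big\|\le\frac{\rho}{2}\sum_i\lambda_i\|u_i-\bar u\|^2\le\frac{\rho}{2}\sum_i\lambda_i\|u_i-w\|^2.
\end{equation}
The error of the trapezoidal rule equals $\int_0^1(\frac12-x)\inp{s,\nabla^2f(w+xs)s}\,dx$. Hence
\begin{equation}\label{eq:trap}
f(w+s)-f(w)-\tfrac12\inp{\nabla f(w)+\nabla f(w+s),s}\le\min\big\{\tfrac{\rho}{12}\|s\|^3,\tfrac{L}{4}\|s\|^2\big\}.
\end{equation}

\subsection{Benchmark Complexities}
For an initial gap $\Delta$ and a target gradient norm $\epsilon$, define the dimensionless numbers
\begin{equation}
\kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad T=\frac{\sqrt{\rho}\,\Delta}{\epsilon^{3/2}}.
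\end{equation}
Gradient descent with stepsize $1/L$ needs $O(L\Delta/\epsilon^2)=O(T\kappa)$ iterations. Momentum with adaptive restarts needs $O(T\sqrt{\kappa})$ iterations \cite{lilin}. We state complexities for $1\le\kappa\le T$, that is, for $\epsilon\le\min\{L^2/\rho,\rho\Delta/L\}$.

\section{System Model and Problem Description}
\subsection{Problem Description}
Worker $n$ holds a differentiable loss $f_n:\R^d\to\R$, and the empirical risk is $f=\frac1N\sum_{n=1}^Nf_n$. The server seeks a model $w$ with $\|\nabla f(w)\|\le\epsilon$ in as few frames as possible. If the data are first reduced by PCA, then $f$ and $d$ refer to the reduced model.

\subsection{Signal Model for Aggregated Gradient}
We use the link model of \cite{dong}. In frame $k$, the server reliably broadcasts $w_k$, and worker $n$ sends $y_{n,k}=\nabla f_n(w_k)$ over $d$ orthogonal channel usages. The coefficients are $h_{n,k}[i]\sim\mathcal{CN}(0,\delta_n^{-\alpha})$, where $\delta_n$ is the distance and $\alpha$ is the pathloss exponent. The receiver noise is $z_{n,k}\sim\mathcal N(0,\sigma^2I)$. All these variables are independent.

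Let $\one_{n,k}[i]$ indicate the event $|h_{n,k}[i]|\ge h_0$, which has probability $\pi_n=\exp(-\delta_n^\alpha h_0^2)$ for a threshold $h_0>0$. The worker inverts the channels above the threshold and scales its signal to the power budget $p_0$. After undoing this scaling, the server holds
\begin{equation}\label{eq:link}
\hat y_{n,k}=\frac{\one_{n,k}\odot y_{n,k}}{\pi_n}+b_{n,k}z_{n,k},\qquad
b_{n,k}^2=\frac{1}{p_0\pi_n^2}\sum_{i=1}^d\frac{\one_{n,k}[i]\,y_{n,k}[i]^2}{|h_{n,k}[i]|^2}.
\end{equation}
It forms $\hat g_k=\frac1N\sum_n\hat y_{n,k}=g_k+\zeta_k$. By \emph{error-free links} we mean the case $\zeta_k=0$.

\section{Algorithm and Convergence Analysis}
The PCA-AWFL recursion starts from $m_0=0$ and sets
\begin{equation}\label{eq:alg}
m_{k+1}=\beta(m_k-\eta\hat g_k),\qquad w_{k+1}=w_k-\eta\hat g_k+m_{k+1}.
\end{equation}
Here $m_k$ is $-\eta\beta$ times the momentum buffer of \cite{dong}, and $\beta=0$ gives PCA-WFL. We write $\theta=1-\beta$ and use two conditions.

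\begin{condition}[Bounded Variance]\label{cd:var}
For all $w$, $\frac1N\sum_n\|\nabla f_n(w)-\nabla f(w)\|^2\le G$.
\end{condition}

\begin{condition}[Second-Order Smoothness]\label{cd:smooth}
The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(w_0)-f^*\le\Delta$, where $f^*=\inf f$.
\end{condition}

The upper bounds depend on the channel only through the next lemma, in which $E_1(x)=\int_x^\infty u^{-1}e^{-u}du$.

\begin{lemma}\label{le:link}
Let Condition~\ref{cd:var} hold, and let $\E_k$ be the expectation given the frames before $k$. Then $\E_k\zeta_k=0$ and
\begin{equation}\label{eq:noise}
\E_k\|\zeta_k\|^2\le\frac{\omega}{N}(\|g_k\|^2+G),\qquad
\omega:=\max_n\Big\{\frac1{\pi_n}-1+\frac{d\sigma^2\delta_n^\alpha E_1(\delta_n^\alpha h_0^2)}{p_0\pi_n^2}\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:link}.\end{IEEEproof}

For error-free links we put $\omega=0$. The following lemma shows that \eqref{eq:alg} dissipates energy on a non-convex risk as long as the momentum stays below a critical size. The stopping time is a device of the analysis and is not used by the algorithm.

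\begin{lemma}\label{le:energy}
Assume Condition~\ref{cd:smooth}, $\E_k\zeta_k=0$, the variance bound \eqref{eq:noise}, and
\begin{equation}\label{eq:small}
0<\eta L\le c,\qquad 0<\theta\le c,\qquad \omega/N\le c.
\end{equation}
Fix $K\ge1$, and put $r=\theta/(6\eta\rho)$ and $\bar\Delta=\Delta+\eta K\omega G/N$. Let $\tau$ be the smaller of $K$ and the first $k$ with $\|m_k\|>r$. Then
\begin{equation}\label{eq:energy}
\E\Big[\frac{\|m_\tau\|^2}{\eta}+\sum_{k<\tau}\Big(\frac{\theta}{\eta}\|m_k\|^2+\eta\|g_k\|^2+\eta\|\zeta_k\|^2\Big)\Big]\le C\bar\Delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:energy}.\end{IEEEproof}

Both upper bounds tune \eqref{eq:alg} through a single number $t$, the memory length of the momentum:
\begin{equation}\label{eq:tune}
\beta=1-\frac1t,\qquad \eta=\frac{1}{t^2\sqrt{\rho\epsilon}}.
\end{equation}

\subsection{Acceleration over Error-Free Links}
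We average gradient norms rather than their squares. The average of the squares is always at least $\|g_0\|^2/K$, so it cannot reveal a better exponent.

\begin{theorem}\label{th:free}
Assume Condition~\ref{cd:smooth}, error-free links, \eqref{eq:small}, and
\begin{equation}\label{eq:safe}
\eta^3\rho^2\Delta\le c\,\theta^2.
\end{equation}
Then, for every $K\ge1$,
\begin{equation}\label{eq:free}
\frac1K\sum_{k<K}\|\nabla f(w_k)\|\le C\bigg(\sqrt{\frac{\theta\Delta}{\eta K}}+\frac{\rho\eta\Delta}{\theta^3K}+\frac{\sqrt{(L+\theta/\eta)\Delta}}{\theta K}\bigg).
\end{equation}
In particular, let $1\le\kappa\le T$ and use \eqref{eq:tune} with $t=C_0(\sqrt\kappa+T^{1/4})$. Then the left side is at most $\epsilon$ for all $K\ge C_1tT$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:free}.\end{IEEEproof}

The first term of \eqref{eq:free} is the square root of the leading term in \cite{dong}. The difference is that $\eta$ may now be of order $\theta^{2/3}$ instead of $\theta^2$, so the factor $\theta/\eta$ can tend to zero. For fixed $L$, $\rho$ and $\Delta$, taking $\theta$ of order $K^{-1/5}$ and $\eta$ of order $K^{-2/15}$ gives the rate $K^{-8/15}$.

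\subsection{Acceleration over Fading Channels}
Over noisy links, we evaluate the moving average $\bar w_k=\beta\bar w_{k-1}+\theta w_k$ with $\bar w_{-1}=w_0$. It is kept at the server and is never fed back into \eqref{eq:alg}.

\begin{theorem}\label{th:fading}
Assume Conditions~\ref{cd:var} and~\ref{cd:smooth} and \eqref{eq:small}. For every $K\ge1$, there is an event $\mathcal A$ of probability at least $1-C\eta^3\rho^2\bar\Delta/\theta^2$ such that
\begin{equation}\label{eq:fading}
\E\Big[\frac{\one_{\mathcal A}}{K}\sum_{k<K}\|\nabla f(\bar w_k)\|\Big]\le C\bigg(\sqrt{\frac{\theta\bar\Delta}{\eta K}}+\frac{\rho\eta\bar\Delta}{\theta^3K}+\frac{\sqrt{L\Delta}}{\theta K}\bigg).
\end{equation}
In particular, let $1\le\kappa\le T$ and $N\ge\omega/c$. Use \eqref{eq:tune} with $t=C_2(\sqrt\kappa+T^{1/4}+\omega G/(N\epsilon^2))$. Then $\frac1K\sum_{k<K}\|\nabla f(\bar w_k)\|\le\epsilon$ with probability at least $0.99$ for
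\begin{equation}\label{eq:frames}
K=\lceil C_3tT\rceil=O\bigg(\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\rho^{5/8}\Delta^{5/4}}{\epsilon^{15/8}}+\frac{\omega G\rho^{1/2}\Delta}{N\epsilon^{7/2}}\bigg).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:fading}.\end{IEEEproof}

The last term of \eqref{eq:frames} gives a linear speedup in $N$. It has the exponent $7/2$ of \cite{fang,cm,patitucci}, whereas the bound of \cite{dong}, which does not assume a Lipschitz Hessian, corresponds to the exponent $4$. The part of the noise that is proportional to $\|g_k\|$ adds no term once $N\ge\omega/c$. Since $\omega$ is affine in $d$, dimension reduction lowers the number of workers at which this guarantee begins.

\subsection{Limits of Predetermined Momentum}
Restriction \eqref{eq:safe} produces the exponent $15/8$, and it reflects a real obstruction. Friction removes energy of order $\theta\|s_k\|^2/\eta$ per frame, while a rise of order $\rho\|s_k\|^3$ can lie unseen between two consecutive models. Beyond the speed $r$, the recursion can thus see a descent in every frame without descending.

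We prove this limitation for a much larger class. A \emph{predetermined momentum method} is a recursion
\begin{equation}\label{eq:class}
w_{k+1}=w_k-\sum_{j=0}^ka_{k,j}\hat g_j,\qquad\text{where }\sum_{j=i}^ka_{k,j}\ge0\text{ for all }0\le i\le k.
\end{equation}
The scalars $a_{k,j}$ are deterministic. They may depend on $L$, $\rho$, $\Delta$, $\epsilon$ and $K$, but not otherwise on the risk or its dimension. The class contains gradient descent, the heavy-ball method and Nesterov's method with arbitrary schedules $\eta_k,\beta_k\ge0$. It also contains scheduled resets of the momentum, positive combinations of several momentum buffers, and the optimistic gradient method.

\begin{theorem}\label{th:lower}
Let $C_4\le\kappa\le T$, and consider one of the following cases:
\begin{itemize}
\item[(a)] any method \eqref{eq:class}, with $K\le c_1T\min\{\kappa,T^{1/4}\}$;
\item[(b)] recursion \eqref{eq:alg} with any $\eta>0$ and $\beta\in[0,1]$, with $K\le c_1T\sqrt\kappa$;
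\item[(c)] recursion \eqref{eq:alg} with any $\eta>0$ and $\beta=0$, with $K\le c_1T\kappa$.
\end{itemize}
Over error-free links, there is a risk satisfying Condition~\ref{cd:smooth}, in some finite dimension, such that
\begin{equation}
\|\nabla f(w)\|\ge2\epsilon\quad\text{for all }w\in w_0+\operatorname{span}\{g_0,\ldots,g_K\}.
\end{equation}
Over the links \eqref{eq:link}, with any fixed power per channel usage $p_0/d$, there are identical local losses satisfying Condition~\ref{cd:smooth} for which, with probability at least $0.99$, $\|\nabla f\|>\epsilon$ on the convex hull of $w_0,\ldots,w_K$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

Let $K^\star$ be the least $K$ for which some constants $\eta>0$ and $\beta\in[0,1]$ guarantee $\min_{k<K}\|\nabla f(w_k)\|\le\epsilon$ over error-free links, in every dimension and for every risk satisfying Condition~\ref{cd:smooth}.

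\begin{corollary}\label{co:exact}
For $C_4\le\kappa\le T$,
\begin{equation}
K^\star=\Theta\bigg(\min\bigg\{\frac{L\Delta}{\epsilon^2},\ \frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\rho^{5/8}\Delta^{5/4}}{\epsilon^{15/8}}\bigg\}\bigg).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The minimum equals $T\min\{\kappa,\sqrt\kappa+T^{1/4}\}$. The upper bound follows from Theorem~\ref{th:free} and from gradient descent. The lower bound follows from cases (a) and (b), because $\min\{\kappa,\sqrt\kappa+T^{1/4}\}\le\sqrt\kappa+\min\{\kappa,T^{1/4}\}$.
\end{IEEEproof}

As $\epsilon\to0$ with the other parameters fixed, optimally tuned PCA-AWFL is therefore faster than optimally tuned PCA-WFL by a factor $\Theta(\epsilon^{-1/8})$ in the worst case over error-free links. In the same limit, constant parameters are order-optimal in the whole class \eqref{eq:class}. They match the $O(T\sqrt\kappa)$ guarantee of adaptive restarts exactly when $T=O(\kappa^2)$.

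\section{Concluding Remarks}
Unmodified Nesterov's momentum lowers the non-convex complexity exponent from $2$ to $15/8$, and no predetermined momentum method lowers it further. The guarantee extends to uncoded transmission over fading channels, with an additional term that decreases linearly in the number of workers.

Three questions remain open here. We have not shown that the last term of \eqref{eq:frames} is optimal for this channel. Over noisy links, our guarantee concerns the moving average and not the raw iterates. Finally, the lower bound does not cover deterministic coefficients that violate the sign condition in \eqref{eq:class}.

\appendices
\section{Proof of Lemma~\ref{le:link}}\label{ap:link}
The erasure error $\pi_n^{-1}\one_{n,k}\odot y_{n,k}-y_{n,k}$ has mean zero and second moment $(\pi_n^{-1}-1)\|y_{n,k}\|^2$. Given the fading, $b_{n,k}z_{n,k}$ has mean zero and second moment $d\sigma^2b_{n,k}^2$. Since $|h_{n,k}[i]|^2$ is exponential with rate $\delta_n^\alpha$, we have $\E[\one_{n,k}[i]/|h_{n,k}[i]|^2]=\delta_n^\alpha E_1(\delta_n^\alpha h_0^2)$. Hence $\E_k\|\hat y_{n,k}-y_{n,k}\|^2\le\omega\|y_{n,k}\|^2$. The errors of different workers are conditionally independent, and $\frac1N\sum_n\|y_{n,k}\|^2\le\|g_k\|^2+G$. This proves the lemma.

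\section{Proof of Lemma~\ref{le:energy}}\label{ap:energy}
Define $H_k=f(w_k)-f^*+\frac1{2\eta}\|m_k\|^2-\frac12\inp{g_k,m_k}$. We first bound its change in a frame $k<\tau$. By \eqref{eq:alg},
\begin{equation}\label{eq:step}
s_k=m_{k+1}-\eta\hat g_k=\beta m_k-(1+\beta)\eta\hat g_k,
\end{equation}
so $\|s_k\|\le\max\{2\|m_k\|,4\eta\|\hat g_k\|\}$. Let $R_k$ be the left side of \eqref{eq:trap} for $w=w_k$ and $s=s_k$. We use the cubic bound when the first entry of the maximum is larger, and the quadratic bound otherwise. Since $\|m_k\|\le r$,
\begin{equation}\label{eq:R}
R_k\le\tfrac23\rho\|m_k\|^3+4L\eta^2\|\hat g_k\|^2\le\frac{\theta}{9\eta}\|m_k\|^2+4c\eta\|\hat g_k\|^2.
\end{equation}
The first form of $s_k$ in \eqref{eq:step} gives
\begin{align}
f(w_{k+1})-f(w_k)={}&\tfrac12\inp{g_{k+1},m_{k+1}}-\tfrac12\inp{g_k,m_k}+\tfrac12\inp{\hat g_k-\zeta_k,m_k+m_{k+1}}\nonumber\\
&-\tfrac\eta2\inp{g_k+g_{k+1},\hat g_k}+R_k.\label{eq:df}
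\end{align}
From $\eta\hat g_k=m_k-m_{k+1}-\frac\theta\beta m_{k+1}$ we obtain
\begin{align}
\eta\inp{\hat g_k,m_k+m_{k+1}}&\le\|m_k\|^2-\|m_{k+1}\|^2-\theta\inp{m_k-\eta\hat g_k,m_k}\nonumber\\
&\le\|m_k\|^2-\|m_{k+1}\|^2-\tfrac\theta2\|m_k\|^2+\tfrac\theta2\eta^2\|\hat g_k\|^2.\label{eq:kin}
\end{align}
Also $\inp{\zeta_k,m_k+m_{k+1}}=(1+\beta)\inp{\zeta_k,m_k}-\beta\eta\inp{\zeta_k,\hat g_k}$. Insert \eqref{eq:R} and \eqref{eq:kin} into \eqref{eq:df}, and apply Young's inequality to the products of $\zeta_k$ with $g_k$ and $g_{k+1}$. For small $c$,
\begin{align}
H_{k+1}-H_k\le{}&-\frac{\theta}{8\eta}\|m_k\|^2-\frac\eta2\inp{g_k+g_{k+1},g_k}+\frac\eta8\big(\|g_k\|^2+\|g_{k+1}\|^2\big)\nonumber\\
&+C\eta\|\zeta_k\|^2-\frac{1+\beta}{2}\inp{\zeta_k,m_k}.\label{eq:onestep}
\end{align}

Next we show that consecutive gradients cannot cancel on average. Put $\xi_k=g_{k+1}-2g_k+g_{k-1}$. We have $w_{k+1}=w_k+m_k-\theta m_k-(1+\beta)\eta\hat g_k$ and $w_{k-1}=w_k-m_k+\eta\hat g_{k-1}$. For $1\le k<\tau$, inequality \eqref{eq:second} therefore gives
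\begin{align}
\|\xi_k\|&\le\rho\|m_k\|^2+L\big(\theta\|m_k\|+2\eta\|\hat g_k\|+\eta\|\hat g_{k-1}\|\big)\nonumber\\
&\le\frac\theta\eta\|m_k\|+2c\big(\|\hat g_k\|+\|\hat g_{k-1}\|\big).\label{eq:xi}
\end{align}
Since $\tau\ge1$, we may regroup the terms and use Young's inequality to get
\begin{align}
\sum_{k<\tau}\inp{g_k,g_{k+1}}&=\sum_{k=1}^{\tau-1}\inp{g_k,g_k+\tfrac12\xi_k}+\tfrac12\inp{g_0,g_1}+\tfrac12\inp{g_{\tau-1},g_\tau}\nonumber\\
&\ge-\frac18\sum_{k=1}^{\tau-1}\|\xi_k\|^2-\frac12\big(\|g_0\|^2+\|g_\tau\|^2\big).\label{eq:corr}
\end{align}

Write
\[
X=\eta\sum_{k<\tau}\|g_k\|^2,\quad Y=\frac\theta\eta\sum_{k<\tau}\|m_k\|^2,\quad V=\eta\sum_{k<\tau}\|\zeta_k\|^2,\quad M=-\frac{1+\beta}{2}\sum_{k<\tau}\inp{\zeta_k,m_k}.
\]
By \eqref{eq:xi} and $\theta\le c$, we have $\eta\sum_{k=1}^{\tau-1}\|\xi_k\|^2\le Cc(X+Y+V)$. Summing \eqref{eq:onestep} and using \eqref{eq:corr} yields, for small $c$,
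\[
H_\tau+\frac{X+Y}{16}\le\Delta+CV+C\eta\big(\|g_0\|^2+\|g_\tau\|^2\big)+M.
\]
Moreover, $H_\tau\ge f(w_\tau)-f^*+\frac1{4\eta}\|m_\tau\|^2-\frac\eta4\|g_\tau\|^2$. Smoothness gives $\eta\|g_k\|^2\le2c(f(w_k)-f^*)$ for every $k$. The two boundary gradients can thus be absorbed, and
\begin{equation}\label{eq:path}
\frac{\|m_\tau\|^2}{4\eta}+\frac{X+Y}{16}\le2\Delta+CV+M.
\end{equation}
All iterates are square integrable, by induction from \eqref{eq:noise} and the Lipschitz gradient. The event $\{k<\tau\}$ is determined before frame $k$. Hence $\E M=0$ and $\E V\le c\,\E X+\eta K\omega G/N$. Taking expectations in \eqref{eq:path} and absorbing $Cc\,\E X$ proves \eqref{eq:energy}.

\section{Proof of Theorem~\ref{th:free}}\label{ap:free}
Lemma~\ref{le:energy} and \eqref{eq:safe} give $\|m_\tau\|^2\le C\eta\Delta\le r^2$ for every horizon. So $\|m_k\|\le r$ for all $k$, and \eqref{eq:xi} holds for all $k\ge1$. With $D_k=\frac\theta\eta\|m_k\|^2+\eta\|g_k\|^2$, the lemma and \eqref{eq:step} give
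\begin{equation}\label{eq:D}
\sum_{k\ge0}D_k\le C\Delta,\qquad\|s_k\|^2\le\frac{8\eta}{\theta}D_k.
\end{equation}
Used directly, \eqref{eq:D} gives only the rate $K^{-1/2}$. We improve it with a second energy.

\emph{1) A contracting quantity.} Set $s_{-1}=g_{-1}=0$. For $k\ge0$, recursion \eqref{eq:alg} implies
\begin{equation}\label{eq:srec}
s_k-\beta s_{k-1}=-\eta\big((1+\beta)g_k-\beta g_{k-1}\big).
\end{equation}
Define
\[
W_k=\inp{g_{k+1},s_{k-1}}-\inp{g_k,s_k},\qquad Z_k=W_k-\tfrac\eta2\big(\|g_k\|^2-\beta\|g_{k-1}\|^2\big).
\]
Eliminating $\beta s_{k-1}$ and $\beta s_k$ from $\beta W_k$ by \eqref{eq:srec}, we find
\begin{align*}
W_{k+1}-\beta W_k={}&\inp{g_{k+2}-g_{k+1},s_k}-\inp{g_{k+1}-g_k,s_{k+1}}\\
&+\eta\beta\big(\inp{g_{k+1},g_{k-1}}-\|g_k\|^2\big).
\end{align*}
Let $A_k=A(w_k,w_{k+1})$. By symmetry of these matrices, the first two terms sum to $\inp{(A_{k+1}-A_k)s_k,s_{k+1}}$. By \eqref{eq:A}, this is at most
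\[
\tfrac\rho2(\|s_k\|+\|s_{k+1}\|)\|s_k\|\|s_{k+1}\|\le\tfrac\rho2\big(\|s_k\|^3+\|s_{k+1}\|^3\big).
\]
In the remaining term, use $2\beta\inp{g_{k+1},g_{k-1}}\le\|g_{k+1}\|^2+\beta^2\|g_{k-1}\|^2$. The result is $Z_{k+1}\le\beta Z_k+\frac\rho2(\|s_k\|^3+\|s_{k+1}\|^3)$. Since $Z_0=(\frac12+\beta)\eta\|g_0\|^2$ and $\beta\ge\frac12$,
\begin{equation}\label{eq:Zup}
Z_k\le2\beta^k\eta\|g_0\|^2+2\rho\sum_{i=0}^k\beta^{k-i}\|s_i\|^3.
\end{equation}

\emph{2) From $Z_k$ to the gradients.} Two uses of \eqref{eq:srec} give
\[
s_{k-1}=s_{k+1}+\eta(g_{k+1}+g_k)+\eta\beta(g_{k+1}-g_{k-1})+\theta(s_k+s_{k-1}).
\]
Substitute this into $W_k$, and use the identity $2\inp{u,u\pm v}=\|u\pm v\|^2+\|u\|^2-\|v\|^2$. Drop the nonnegative term $\frac{\eta\beta}{2}\|g_{k+1}-g_{k-1}\|^2$. With $q_k=\inp{g_k,s_k}+\eta\|g_k\|^2=\inp{g_k,m_{k+1}}$, we obtain
\begin{equation}\label{eq:Zlow}
Z_k\ge q_{k+1}-q_k+\tfrac\eta2\|g_k+g_{k+1}\|^2+\theta\inp{g_{k+1},s_k+s_{k-1}-\tfrac\eta2g_{k+1}}.
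\end{equation}

Let $\ell=\lceil1/\theta\rceil$ and $I_j=\{j\ell,\ldots,(j+1)\ell-1\}$. Put $\Gamma_j=\sum_{k\in I_j}\|g_k\|$ and $\bar Z_j=\max\{0,\max_{k\in I_j}Z_k\}$. Fix $j\ge2$, and let $\mathcal D_j$ be the sum of $D_k$ over $I_{j-2}\cup\cdots\cup I_{j+2}$. The weights $\phi_k=\max\{0,1-\operatorname{dist}(k,I_j)/\ell\}$ vanish outside $I_{j-1}\cup I_j\cup I_{j+1}$ and satisfy $|\phi_{k+1}-\phi_k|\le\theta$. Define
\[
P=\eta\sum_k\phi_k^2\|g_k\|^2,\qquad P'=\eta\sum_k\phi_k^2\|g_k+g_{k+1}\|^2.
\]
Shifting the weights by one frame costs little:
\begin{equation}\label{eq:shift}
\eta\sum_k\phi_k^2\|g_{k\pm1}\|^2\le2P+C\theta^2\mathcal D_j,\qquad
\eta\sum_k\phi_k^2\|g_{k-1}+g_k\|^2\le2P'+C\theta^2\mathcal D_j.
\end{equation}
Multiply \eqref{eq:Zlow} by $\phi_k^2$ and sum over $k$. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:shift} give
\[
\Big|\sum_k\phi_k^2(q_{k+1}-q_k)\Big|\le\theta\sum_k(\phi_{k-1}+\phi_k)\|g_k\|\|m_{k+1}\|\le C\sqrt{(P+\theta^2\mathcal D_j)\,\theta\mathcal D_j}.
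\]
By \eqref{eq:D} and \eqref{eq:shift}, the weighted sum of the last term in \eqref{eq:Zlow} obeys the same bound. Therefore
\[
P'\le2\ell(\bar Z_{j-1}+\bar Z_j+\bar Z_{j+1})+C\sqrt{\theta\mathcal D_jP}+C\theta\mathcal D_j.
\]
On the other hand, $4g_k=(g_k+g_{k+1})+(g_{k-1}+g_k)-\xi_k$. So \eqref{eq:xi} and \eqref{eq:shift} give $P\le C(P'+\theta\mathcal D_j+c^2P)$. Combine the two bounds and absorb the terms in $P$, using small $c$ and Young's inequality. We get $P\le C\ell(\bar Z_{j-1}+\bar Z_j+\bar Z_{j+1})+C\theta\mathcal D_j$. Since $\Gamma_j^2\le\ell P/\eta$ and $\ell\le2/\theta$,
\begin{equation}\label{eq:block}
\Gamma_j\le\frac{C}{\theta\sqrt\eta}\sum_{i=j-1}^{j+1}\sqrt{\bar Z_i}+C\sqrt{\mathcal D_j/\eta}\qquad(j\ge2).
\end{equation}

\emph{3) Summing over the blocks.} Let $J=\lceil K/\ell\rceil$ and $\Gamma=\sum_{j=0}^J\Gamma_j\ge\sum_{k<K}\|g_k\|$. Put $\mu_j=\max_{k\in I_j}\|s_k\|$ and $\nu_j=\sum_{k\in I_j}\|s_k\|^2$. Unrolling \eqref{eq:alg} gives $\|s_k\|\le2\eta\sum_{i\le k}\beta^{k-i}\|g_i\|$. As $\beta^\ell\le e^{-1}$, this bound and \eqref{eq:Zup} imply
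\[
\mu_j\le C\eta\sum_{i\le j}e^{i-j}\Gamma_i,\qquad
\bar Z_j\le Ce^{-j}\eta\|g_0\|^2+C\rho\sum_{i\le j}e^{i-j}\mu_i\nu_i.
\]
Thus $\sum_{j\le J}\mu_j\le C\eta\Gamma$, while $\sum_j\nu_j\le C\eta\Delta/\theta$ by \eqref{eq:D}. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\[
\sum_{j\le J}\sqrt{\bar Z_j}\le C\sqrt\eta\,\|g_0\|+C\sum_{j\le J}\sqrt{\rho\mu_j\nu_j}\le C\sqrt\eta\,\|g_0\|+C\eta\sqrt{\rho\Delta\Gamma/\theta}.
\]
Apply \eqref{eq:block} for $2\le j\le J-1$, noting that $J-1\le\theta K$ and $\sum_j\mathcal D_j\le C\Delta$. For $j\in\{0,1,J\}$, use $\Gamma_j\le C\sqrt{\Delta/(\theta\eta)}$, which follows from \eqref{eq:D}. Altogether,
\[
\Gamma\le C\bigg(\sqrt{\frac{\theta\Delta K}{\eta}}+\sqrt{\frac{\rho\eta\Delta}{\theta^3}\,\Gamma}+\frac{\|g_0\|}{\theta}+\sqrt{\frac{\Delta}{\theta\eta}}\bigg).
\]
Solving for $\Gamma$ and using $\|g_0\|^2\le2L\Delta$ proves \eqref{eq:free}.

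Under \eqref{eq:tune}, we have $\eta L=\kappa/t^2$ and $\eta^3\rho^2\Delta/\theta^2=T/t^4$. So the hypotheses hold for large $C_0$. The right side of \eqref{eq:free} becomes
\[
C\epsilon\bigg(\sqrt{\frac{tT}{K}}+\frac{tT}{K}+\frac{t\sqrt{(\kappa+t)T}}{K}\bigg).
\]
Since $\kappa+t\le(1+2C_0)T$, it is at most $\epsilon$ when $K\ge C_1tT$ and $C_1$ is large.

\section{Proof of Theorem~\ref{th:fading}}\label{ap:fading}
Let $\mathcal A=\{\tau=K\}$. Outside $\mathcal A$ we have $\|m_\tau\|>r$. By Lemma~\ref{le:energy} and Markov's inequality, this has probability at most $C\eta\bar\Delta/r^2$, as claimed.

Set $w_i=w_0$ for $i<0$, so that $\bar w_k=\theta\sum_{l\ge0}\beta^lw_{k-l}$. Define $\bar\zeta_k=\theta\sum_{i=0}^k\beta^{k-i}\zeta_i\one_{\{i<\tau\}}$. Since $m_{k+1}=-\eta\beta\sum_{i=0}^k\beta^{k-i}\hat g_i$, on $\mathcal A$ and for $k<K$ we have
\[
\theta\sum_{l\ge0}\beta^l\nabla f(w_{k-l})=\beta^{k+1}g_0-\frac{\theta}{\eta\beta}m_{k+1}-\bar\zeta_k.
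\]
The Cauchy--Schwarz inequality gives $\sum_{k<K}\|w_k-w_{k-l}\|^2\le l^2\sum_{k<K}\|s_k\|^2$, and $\theta\sum_l\beta^ll^2\le2/\theta^2$. Applying \eqref{eq:jensen} with $w=w_k$, we obtain on $\mathcal A$
\begin{equation}\label{eq:ema}
\sum_{k<K}\|\nabla f(\bar w_k)\|\le\frac{\|g_0\|}{\theta}+\sum_{k<K}\Big(\frac{2\theta}{\eta}\|m_{k+1}\|+\|\bar\zeta_k\|\Big)+\frac{\rho}{\theta^2}\sum_{k<K}\|s_k\|^2.
\end{equation}
Lemma~\ref{le:energy} and \eqref{eq:step} give $\E[\one_{\mathcal A}\sum_{k<K}(\|m_{k+1}\|^2+\|s_k\|^2)]\le C\eta\bar\Delta/\theta$. Orthogonality of martingale differences gives
\[
\sum_{k<K}\E\|\bar\zeta_k\|^2\le\frac{\theta^2}{1-\beta^2}\,\E\sum_{i<\tau}\|\zeta_i\|^2\le\frac{C\theta\bar\Delta}{\eta}.
\]
Taking expectations in \eqref{eq:ema} and using the Cauchy--Schwarz inequality proves \eqref{eq:fading}.

For the tuned parameters, put $v=\omega G/(N\epsilon^2)$. Then $\bar\Delta/\Delta=1+Kv/(t^2T)\le2$ whenever $C_2\ge2C_3\ge2$. The right side of \eqref{eq:fading} is then at most $C\epsilon/\sqrt{C_3}$, and $\mathcal A$ fails with probability at most $CT/t^4\le C/C_2^4$. Choose $C_3$ large and then $C_2$ large, so that \eqref{eq:small} also holds. Markov's inequality completes the proof.

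\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
The methods commute with translations, so we may choose the initial point. For each integer $t\ge1$, we construct a smooth function $F$ with $\|\nabla^3F\|\le C$ and with $\|\nabla F\|\ge\frac12$ on $w_0+\operatorname{span}\{g_0,\ldots,g_K\}$. In the three cases, it will satisfy
\begin{equation}\label{eq:goal}
\begin{array}{lll}
\text{(a)}&\|\nabla^2F\|\le Ct,&F(w_0)-\inf F\le C(K/t+t^4),\\
\text{(b)}&\|\nabla^2F\|\le Ct^2,&F(w_0)-\inf F\le C(K/t+t^2),\\
\text{(c)}&\|\nabla^2F\|\le Ct^2,&F(w_0)-\inf F\le C(K/t^2+t^2).
\end{array}
\end{equation}
We first build a separable function $F_0(x)=\sum_iF_i(x[i])$, on which the coordinates evolve independently. The \emph{cost} of coordinate $i$ is the initial value of $F_i$ minus its infimum.

\emph{1) Launching a coordinate at a chosen frame.} Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Consider the scalar recursion
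\begin{equation}\label{eq:scalar}
x_{k+1}=x_k+\sum_{j\le k}a_{k,j}\psi(x_j).
\end{equation}
Its trajectories are nondecreasing. Indeed, suppose that $x_0\le\cdots\le x_k$, and write $\psi_j=\psi(x_j)$ and $\psi_{-1}=0$. Then
\[
x_{k+1}-x_k=\sum_{i=0}^k(\psi_i-\psi_{i-1})\sum_{j=i}^ka_{k,j}\ge0.
\]
For any frame $k_0$, the value $x_{k_0}$ is continuous in $x_0$. It equals $0$ when $x_0=0$ and is at least $1$ when $x_0=1$. Hence some $x_0\in[0,1]$ gives $x_{k_0}=1$. We fix such a trajectory and say that it is \emph{launched at $k_0$}.

\emph{2) Slow coordinates for case (a).} Start with $k_0=0$, and take the trajectory launched at $k_0$. Suppose that some integer $\ell$ satisfies
\begin{equation}\label{eq:slow}
t\le\ell\le K-k_0\qquad\text{and}\qquad x_{k_0+\ell}\le1+\ell/t.
\end{equation}
Add a coordinate with initial value $x_0$ and with $-F_i'(x)=\varphi_i(x):=\psi(x)\psi(2+\ell/t-x)$. Since $\varphi_i=\psi$ on $(-\infty,1+\ell/t]$, this coordinate follows \eqref{eq:scalar} through frame $k_0+\ell$. Thus $\varphi_i(x_k)=1$ for $k_0\le k\le k_0+\ell$. Its cost is at most $2+\ell/t\le3\ell/t$.

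Replace $k_0$ by $k_0+\ell$ and repeat with a newly launched trajectory. The process stops at some $k_0\le K$ for which \eqref{eq:slow} has no solution. The coordinates added so far cost at most $3K/t$ in total.

\emph{3) One fast coordinate for case (a).} The last launched trajectory satisfies
\begin{equation}\label{eq:fast}
x_{k_0+\ell}\ge\ell/t\qquad(0\le\ell\le K-k_0).
\end{equation}
For $\ell<t$ this follows from monotonicity, and for $\ell\ge t$ from the failure of \eqref{eq:slow}. We now hide ascents between its points.

Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi=2$. Call a gap $[x_k,x_{k+1}]$ with $k_0\le k<K$ \emph{long} if its length is at least $1/(2t)$. Cut each long gap into equal pieces whose length lies in $[1/(2t),1/t]$. On each piece $[u,u+h]$ put $\varphi(x)=1-\chi((x-u)/h)$. Elsewhere put $\varphi(x)=\psi(x)\psi(1+x_K-x)$. Then $\varphi$ is smooth, $\varphi\le1$, and $|\varphi^{(j)}|\le Ct^j$ for $0\le j\le3$. Moreover, $\varphi(x_k)=\psi(x_k)$ for all $k\le K$.

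Over a gap of length $\lambda$, the integral of $\varphi$ is $-\lambda$ if the gap is long and $\lambda$ otherwise. In both cases it is at most $1/t-\lambda$. By \eqref{eq:fast},
\[
\int_1^{x_{k_0+\ell}}\varphi\le\ell/t-(x_{k_0+\ell}-1)\le1.
\]
An initial part of a gap contributes at most $1/t$, because complete pieces contribute negatively. The regions $x<1$ and $x>x_K$ contribute at most $1$ each. Hence $\int_{x_0}^x\varphi\le3$ for all $x\in\R$.

Add a last coordinate with initial value $t^2x_0$ and
\[
F_i(u)=-t^4\int_0^{u/t^2}\varphi,\qquad\varphi_i(u):=\varphi(u/t^2).
\]
Here $-F_i'=t^2\varphi_i$. By linearity of \eqref{eq:class}, the iterates of this coordinate are $t^2x_k$ for $k\le K$. So $\varphi_i$ equals $1$ in frames $k_0,\ldots,K$. We have $|F_i''|\le Ct$ and $|F_i'''|\le C$, and the cost is at most $3t^4$. Thus $F_0$ satisfies the bounds in \eqref{eq:goal}(a).

\emph{4) Excluding the whole span.} Put $Q(x)=\sum_i\varphi_i(x[i])^2$. Then $\|\nabla F_0\|^2\ge Q$ everywhere, and $Q\ge1$ at the iterates of frames $0,\ldots,K$. Every $\varphi_i$ and its first three derivatives are bounded by $C$. So $\|\nabla Q\|\le C\sqrt Q$, and $\nabla^2Q$ and $\nabla^3Q$ are diagonal with entries bounded by $C$. Introduce one more coordinate $y$, started at $0$, and define
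\begin{equation}\label{eq:F}
F(x,y)=F_0(x)+\psi(2-2Q(x))\sin y.
\end{equation}
The added term vanishes where $Q\ge1$. By the chain rule, it and its first three derivatives are bounded by $C$, whatever the dimension. On the hyperplane $y=0$ we have $\nabla F=(\nabla F_0,\psi(2-2Q))$. By induction, the iterates through frame $K$ are unchanged, and they and their gradients lie in this hyperplane. At every point of the hyperplane,
\[
\|\nabla F\|^2\ge Q+\psi(2-2Q)^2\ge\tfrac12.
\]
This completes the construction for case (a).

\emph{5) Cases (b) and (c).} Suppose first that $\eta\ge t^{-2}$. Take $F_0(x)=t^2x^2$, $x_0=1$ and $Q(x)=x^2$. With $u_k=(1-2\eta t^2)x_k$ and $u_{-1}=x_0$, recursion \eqref{eq:alg} reads $x_{k+1}=(1+\beta)u_k-\beta u_{k-1}$. If $u_{k-1}$ and $x_k$ have the same sign, then $u_k$ and $x_{k+1}$ have the opposite sign, and $|x_{k+1}|\ge|u_k|\ge|x_k|$. So $Q\ge1$ at all iterates. The function \eqref{eq:F} has the required properties, with initial gap at most $t^2+1$.

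Now let $\eta<t^{-2}$, and take the trajectory launched at $k_0$. Its momentum obeys $0\le m_{k+1}\le m_k+\eta$ and $m_{k+1}\le x_{k+1}-x_k\le m_{k+1}+\eta$. Hence $m_{k+1}^2-m_k^2\le2\eta(x_{k+1}-x_k)$, and summing gives $m_{k_0}^2\le2\eta$. Each of the next $t$ steps is at most $\sqrt{2\eta}+(t+1)\eta\le4/t$, so $x_{k_0+t}\le5$.

Launch a coordinate with $-F_i'(x)=\varphi_i(x)=\psi(x)\psi(6-x)$ at each multiple of $t$ in $[0,K]$. These coordinates give $Q\ge1$ in all frames up to $K$, at total cost at most $6(K/t+1)$. If $\beta=0$, each step is at most $t^{-2}$, so launches at the multiples of $t^2$ suffice. Applying \eqref{eq:F} proves \eqref{eq:goal}(b) and \eqref{eq:goal}(c).

\emph{6) Rescaling.} Let $C'$ be the absolute bound on $\|\nabla^3F\|$, and put $B=2\sqrt{C'\epsilon/\rho}$. Running a method on $f(w)=4\epsilon BF(w/B)$ amounts to running it on $F$ with its coefficients, or its stepsize, multiplied by $4\epsilon/B$. Construct $F$ for that rescaled method. Then $\nabla^2f$ is $\rho$-Lipschitz, and $\|\nabla f\|\ge2\epsilon$ on the affine span. Furthermore,
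\[
\sup\|\nabla^2f\|\le\frac{CL}{\kappa}\sup\|\nabla^2F\|,
\]
and the initial gap of $f$ is at most $C\Delta/T$ times that of $F$. Take $t=\lfloor c\min\{\kappa,T^{1/4}\}\rfloor$ in case (a), and $t=\lfloor c\sqrt\kappa\rfloor$ in cases (b) and (c). For large $C_4$ we have $t\ge1$. By \eqref{eq:goal} and $\kappa\le T$, Condition~\ref{cd:smooth} holds when $c$ and then $c_1$ are small enough.

\emph{7) Fading channels.} Let $f$ be the risk just constructed. Replace each coordinate by a block of $p$ coordinates, and let the columns of $U$ be the normalized indicator vectors of the blocks. Give every worker the loss $\tilde f(w)=f(U^\top w)$, and start from $Uw_0$. Since $U^\top U=I$, Condition~\ref{cd:smooth} is preserved, and $\|\nabla\tilde f(w)\|=\|\nabla f(U^\top w)\|$.

The projected iterates follow the same method on $f$ with gradient errors $U^\top\zeta_k$. Under \eqref{eq:link}, the entries of $\zeta_k$ are conditionally uncorrelated. Therefore
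\[
\E_k\|U^\top\zeta_k\|^2=\frac1p\,\E_k\|\zeta_k\|^2\le\frac{\omega}{Np}\|\nabla\tilde f(w_k)\|^2,
\]
where $\omega$ does not depend on $p$ because $p_0/d$ is fixed. By induction on $k\le K$ and the Lipschitz gradient, the projected iterates converge in mean square to the error-free iterates as $p\to\infty$. For large $p$, with probability at least $0.99$, all of them are within $\epsilon/(2L)$ of their limits. The same then holds for all their convex combinations, where the gradient norm is consequently at least $3\epsilon/2$. This completes the proof.

\end{document}
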